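\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{exap}{Example}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\rc}{r_{\mathrm{cov}}}

\begin{document}

\title{Dimension-Free Bounds on Lattice Quantization and Covering Based on the Theta Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Wyner-Ziv coding with nested lattices, the distortion due to the coarse lattice can be bounded by the derivative of its theta series. The distortion due to the fine lattice is an integral over the Voronoi cell, and is rarely known. This paper shows that the theta series determines it too, up to a small factor: for every lattice in every dimension, the second moment lies between $0.772$ and $2.035$ times an explicit integral of $\Theta'/\Theta$. The main step is a bound on the capacity of the mod-$\Lambda$ channel of a stable lattice, valid at all noise levels. It shows that every stable lattice has normalized second moment below $0.1191$ and covering radius below $0.598\sqrt n$. The conjectured values $1/12$ and $\sqrt n/2$ are not reached. As one application, Chebotarev's bound $2^{-n/2}$ in Minkowski's problem on products of linear forms is lowered to $0.598^n$. As another, there are noninteractive statistical zero-knowledge proofs, with an unbounded prover, for approximating the covering radius within a factor $3$, and the smoothing parameter with at least inverse-polynomial error within any constant factor above $\sqrt{e/2}$.
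\end{abstract}

\begin{IEEEkeywords}
Covering radius, lattice quantization, Minkowski's conjecture, stable lattices, theta series, Wyner-Ziv coding.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{attice} quantizers are a basic tool for compressing a source when the decoder holds correlated side information. For quadratic Gaussian sources, pairs of nested lattices approach the Wyner-Ziv limit as the dimension $n$ grows \cite{wyner76,zamir02}. At high resolution, the distortion of a given pair splits into two terms \cite{liu06}. The term $D_S$ is the second moment of the fine lattice, and the term $D_C$ accounts for decoding errors in the coarse lattice. Ling, Gao and Belfiore \cite{ling12} bounded $D_C$ by the derivative of the theta series, which modular forms allowed them to evaluate in dimensions up to $2400$. For $D_S$ they substituted Zador's bound. That bound concerns the best quantizer and says nothing about a given lattice. This leaves the question of whether the theta series, which records only the lengths of the lattice vectors, also controls the second moment.

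The closest earlier results concern \emph{stable} lattices, that is, lattices of volume one with no sublattice of smaller volume. It is conjectured that $\mathbb{Z}^n$ has the largest second moment and covering radius among them. Shapira and Weiss \cite{shapira16} showed that the covering statement would imply Minkowski's conjecture on products of linear forms. Regev and Stephens-Davidowitz \cite{regev24} bounded both quantities in terms of the constant in Bourgain's slicing problem, and Dadush \cite{dadush19} characterized the covering radius of an arbitrary lattice by its canonical filtration, up to that constant. The constant is now known to be bounded \cite{klartag25}. Letwin, Reis and Rothvoss \cite{letwin26} gave another route to covering bounds, through log-concave lifts. These works settle the orders of magnitude. For coding, and for Minkowski's problem where the constant is raised to the power $n$, its value matters.

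In this paper, we study the second moment through Gaussian noise reduced modulo the lattice. There are two main results. The first is that every stable lattice, and so every unimodular lattice, has normalized second moment and covering radius satisfying
\begin{equation}\label{eq:intro1}
G(\Lambda)\le\frac{\pi}{16\sqrt e}<0.1191,\qquad \rc(\Lambda)<0.598\sqrt n .
\end{equation}
The proof is short and does not use the slicing theorem. It rests on a maximum principle and on the Hermite expansion of the logarithm of the periodic Gaussian density. The second result is that the second moment $\sigma^2(\Lambda)$ of \emph{every} lattice satisfies $0.772\le\sigma^2(\Lambda)/\hat\sigma^2(\Lambda)\le2.035$, where
\begin{equation}\label{eq:hat}
\hat\sigma^2(\Lambda)=\frac1{2\pi e}\int_0^\infty\left(1+\frac{2\tau}{n}\,\frac{\Theta_\Lambda'(\tau)}{\Theta_\Lambda(\tau)}\right)\frac{d\tau}{\tau^2}.
\end{equation}
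With unspecified constants, (\ref{eq:intro1}) and the upper bound on this ratio can be deduced from the works above.

The bound (\ref{eq:intro1}) falls short of the conjectured $1/12$ and $\sqrt n/2$. It is nevertheless strong enough to give $0.598^n$ in Minkowski's problem, where the conjectured value is $0.5^n$. Chebotarev's classical bound is $2^{-n/2}\approx0.707^n$, and the refinements of it known to us gain subexponential factors \cite{gruber87}. The same estimates express the covering radius and the smoothing parameter through entropies of distributions that are easy to sample. This yields zero-knowledge proofs for both, with small constant approximation factors.

\section{Preliminaries}

Logarithms are natural, and $\ln_+x=\max\{\ln x,0\}$. We write $\nabla^kg$ for the tensor of $k$-th derivatives of $g$, and $\|\cdot\|^2$ for the sum of the squared entries of a vector or tensor.

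\subsection{Lattices, second moments and theta series}

Let $\Lambda\subset\mathbb{R}^n$ be a lattice of rank $n$, with dual $\Lambda^*$, nearest-neighbor quantizer $Q_\Lambda$, and Voronoi cell $\mathcal V$ of volume $V=V(\Lambda)$. Put
\[
\sigma^2(\Lambda)=\frac1{nV}\int_{\mathcal V}\|\bz\|^2d\bz,\qquad G(\Lambda)=\frac{\sigma^2(\Lambda)}{V^{2/n}},\qquad \rc(\Lambda)=\sup_{\bz\in\mathcal V}\|\bz\|.
\]
Every lattice satisfies
\begin{equation}\label{eq:mag}
n\sigma^2(\Lambda)\le\rc^2(\Lambda)\le3n\sigma^2(\Lambda).
\end{equation}
The first inequality is trivial, and the second is a theorem of Magazinov \cite{magazinov20}. The theta series is $\Theta_\Lambda(\tau)=\sum_{\bl\in\Lambda}e^{-\pi\tau\|\bl\|^2}$ for $\tau>0$. Poisson summation gives
\begin{equation}\label{eq:poisson}
\Theta_{\Lambda^*}(s)=Vs^{-n/2}\,\Theta_\Lambda(1/s).
\end{equation}
Substituting $s=1/\tau$ in (\ref{eq:hat}) and integrating by parts, we get
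\begin{equation}\label{eq:hat2}
\hat\sigma^2(\Lambda)=\frac1{\pi en}\int_0^\infty\ln\Theta_{\Lambda^*}(s)\,ds .
\end{equation}

\subsection{Stable lattices and the canonical filtration}

A lattice of lower rank is always considered inside its own span. A sublattice $\Lambda'$ is \emph{primitive} if $\Lambda'=\Lambda\cap\mathrm{span}(\Lambda')$. In that case $\Lambda/\Lambda'$ denotes the orthogonal projection of $\Lambda$ onto $\mathrm{span}(\Lambda')^\perp$, a lattice of volume $V(\Lambda)/V(\Lambda')$. We call $\Lambda$ \emph{stable} if $V(\Lambda)=1$ and $V(\Lambda')\ge1$ for all nonzero sublattices $\Lambda'$, of any rank. Unimodular lattices are stable, since their sublattices have integer Gram determinants.

\begin{prop}[\cite{grayson84}; see also \cite{regev24}]\label{prop:stable}
The following hold in every dimension.
\begin{enumerate}
\item The stable lattices form a compact set, which is closed under duality.
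\item If $\Lambda$ is stable, then either all nearby lattices of volume one are stable, or there is a primitive $\Lambda'$ of rank strictly between $0$ and $n$ such that $\Lambda'$ and $\Lambda/\Lambda'$ are stable.
\item Every lattice has a chain of primitive sublattices $\{\mathbf0\}=\Lambda_0\subset\dots\subset\Lambda_k=\Lambda$ such that $\Lambda_j/\Lambda_{j-1}$ is $\sqrt{v_j}$ times a stable lattice of rank $d_j$, with $0<v_1<\dots<v_k$.
\end{enumerate}
\end{prop}

The chain in part 3 is the \emph{canonical filtration}. We write $\bar v=\frac1n\sum_jd_jv_j$.

\subsection{Gaussian noise modulo a lattice}

Let $\bZ_t\sim N(\mathbf0,t\bI)$ have density $f_t$, and put
\[
p_t(\bz)=\sum_{\bl\in\Lambda}f_t(\bz-\bl),\qquad \phi_t=-\ln p_t .
\]
Both functions are smooth, even and $\Lambda$-periodic. The capacity of the mod-$\Lambda$ channel \cite{forney00} is
\begin{equation}\label{eq:CH}
C_\Lambda(t)=\int_{\mathcal V}p_t\ln(Vp_t)=\ln V-\frac n2\ln(2\pi et)+H_\Lambda(t).
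\end{equation}
Here $H_\Lambda(t)=E\ln\big(p_t(\bZ_t)/f_t(\bZ_t)\big)$ is the entropy of $Q_\Lambda(\bZ_t)$ given $\bZ_t\bmod\Lambda$. We have
\begin{equation}\label{eq:easy}
0\le C_\Lambda(t)\le\ln\Theta_{\Lambda^*}(4\pi t),\qquad 0\le H_\Lambda(t)\le\Theta_\Lambda\Big(\frac1{8\pi t}\Big)-1 .
\end{equation}
The first upper bound is Jensen's inequality together with Parseval's identity $V\int_{\mathcal V}p_t^2=\Theta_{\Lambda^*}(4\pi t)$. The second follows from $\ln(1+\sum a_i)\le\sum\sqrt{a_i}$.

Define the normalized Fisher information matrix and its mean eigenvalue by
\[
\bF(t)=t\,E\big[\nabla\phi_t(\bZ_t)\nabla\phi_t(\bZ_t)^T\big],\qquad m(t)=\tfrac1n\tr\bF(t).
\]
All Fourier coefficients of $p_t$ are positive, so $p_t$ is not constant along any direction and $\bF(t)$ is positive definite. The quantities $C_\Lambda(t)$ and $\bF(t)$ do not change when $(\Lambda,t)$ is replaced by $(a\Lambda,a^2t)$. Integration by parts on $\mathbb{R}^n/\Lambda$ gives, for every smooth periodic $g$,
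\begin{equation}\label{eq:ibp}
E\,\nabla g(\bZ_t)=E\big[g(\bZ_t)\nabla\phi_t(\bZ_t)\big].
\end{equation}
The derivative of $p_t$ with respect to the noise covariance is $\frac12\nabla^2p_t$. This yields de Bruijn's identities
\begin{equation}\label{eq:debruijn}
C_\Lambda'(t)=-\frac{n\,m(t)}{2t},\qquad \frac{d}{d\epsilon}\Big|_{\epsilon=0}C_{e^{\epsilon\mathbf B}\Lambda}(t)=\tr\big(\mathbf B\bF(t)\big)
\end{equation}
for symmetric $\mathbf B$. For the second, note that deforming the lattice by $e^{\epsilon\mathbf B}$ has the same effect on the capacity as changing the covariance to $te^{-2\epsilon\mathbf B}$.

\begin{lemma}\label{lem:sub}
If $\Lambda'\subset\Lambda$ is primitive of rank $d$, and $\Lambda''=\Lambda/\Lambda'$, then
\[
C_\Lambda(t)\le C_{\Lambda'}(t)+C_{\Lambda''}(t),\qquad n\sigma^2(\Lambda)\le d\,\sigma^2(\Lambda')+(n-d)\,\sigma^2(\Lambda'').
\]
\end{lemma}

\begin{proof}
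Write $\bZ_t=\bZ'+\bZ''$ along $\mathrm{span}(\Lambda')$ and its complement. The coset $\bZ_t\bmod\Lambda$ determines $\bZ''\bmod\Lambda''$. Together with $Q_{\Lambda''}(\bZ'')$, it determines $\bZ''$ and hence $\bZ'\bmod\Lambda'$. Together with $Q_{\Lambda'}(\bZ')$ as well, it determines $\bZ_t$. The chain rule gives $H_\Lambda\le H_{\Lambda''}+H_{\Lambda'}$, which is the first claim by (\ref{eq:CH}).

The product of the Voronoi cells of $\Lambda'$ and $\Lambda''$ is a fundamental region of $\Lambda$. No fundamental region has a smaller second moment than $\mathcal V$, which gives the second claim.
\end{proof}

\section{New Analysis of the Second Moment}

We compare the capacity per dimension with the function
\begin{equation}\label{eq:psi}
\psi(x)=\frac14\ln\Big(1+\frac e{x^2}\Big)-\frac{e}{4(e+x^2)},\qquad x>0 .
\end{equation}
It satisfies $\psi(x)+\frac12\ln x\to0$ as $x\to0$ and $\psi(x)\to0$ as $x\to\infty$. Moreover,
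\begin{equation}\label{eq:psifacts}
-2x\psi'(x)=\Big(1+\frac{x^2}e\Big)^{-2},\qquad 2\int_0^\infty\psi(x)\,dx=\frac{\pi\sqrt e}4 .
\end{equation}

\subsection{Fisher Information at Lower Noise Levels}

Suppose that $\bF(t_0)$ is a multiple of the identity. We show that $m(t)$ must then rise quickly as $t$ decreases from $t_0$. The reason is that the derivatives of $\phi_{t_0}$ are periodic, so they can be used to estimate the noise from its coset. The following form of the Cram\'er-Rao inequality makes this quantitative.

\begin{lemma}\label{lem:CR}
Let $g$ be smooth, periodic and odd, and let $\mathbf b=E\,\nabla g(\bZ_t)$. Then
\[
\mathbf b^T\big(\bF(t)^{-1}-\bI\big)\mathbf b\le\sum_{j\ge1}\frac{t^{2j}}{(2j+1)!}\,\big\|E\,\nabla^{2j+1}g(\bZ_t)\big\|^2 .
\]
\end{lemma}

\begin{proof}
Project $g(\bZ_t)$ onto the span of the coordinates of $\nabla\phi_t(\bZ_t)$. By (\ref{eq:ibp}), this gives $t\,\mathbf b^T\bF(t)^{-1}\mathbf b\le E\,g(\bZ_t)^2$. Parseval's identity for the Hermite expansion reads
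\begin{equation}\label{eq:hermite}
E\,g(\bZ_t)^2=\sum_{k\ge0}\frac{t^k}{k!}\,\big\|E\,\nabla^kg(\bZ_t)\big\|^2 .
\end{equation}
The even terms vanish, and the term $k=1$ is $t\|\mathbf b\|^2$. Subtract it and divide by $t$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $\Lambda$ be any lattice with $\bF(t_0)=(1+y)^{-2}\bI$ for some $t_0>0$ and $y>0$. Then there is $t_1\in(0,t_0)$ such that
\[
\int_{t_1}^{t_0}\left[m(t)-\Big(1+y\,\frac{t^2}{t_0^2}\Big)^{-2}\right]\frac{dt}t>0 .
\]
\end{lemma}

\begin{proof}
Rescale so that $t_0=1$. We use the variable $r=t^2\in(0,1]$, for which $dr/r=2\,dt/t$. Put
\[
\alpha=\frac1{(1+y)^2},\qquad \eta=\frac y{2+y},\qquad \beta=\frac{1-\alpha}\alpha=y(2+y)=\frac{4\eta}{(1-\eta)^2},
\]
and $\ell(r)=1-\eta+\eta r$, so that $(1+yr)^2=1+\beta r\ell(r)$. Let $\bA=\bF(t)^{-1}-\bI$. The inequality between the arithmetic and harmonic means gives $m(t)\ge(1+\frac1n\tr\bA)^{-1}$. Therefore, for any $\theta>0$,
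\begin{equation}\label{eq:compare}
\frac{\tr\bA}n\le\theta\beta r\quad\Longrightarrow\quad
\frac{m(t)-(1+yr)^{-2}}r\ge\frac{\beta\,(\ell(r)-\theta)}{(1+\theta\beta r)(1+\beta r\ell(r))}.
\end{equation}
We must show that the left side of the last inequality has positive integral over some interval $[r_1,1]$.

\emph{Step 1: Hermite weights.} Let $T_k=E\,\nabla^k\phi_1(\bZ_1)$. This symmetric tensor vanishes for odd $k$, and $T_2=\alpha\bI$ by (\ref{eq:ibp}). Write $T_k\bv$ for its contraction with a vector $\bv$. Define positive semidefinite matrices $\bW_j$ by
\[
\bv^T\bW_j\bv=\frac{\|T_{2j+4}\bv\|^2}{\alpha(1-\alpha)(2j+3)!},\qquad j\ge0 .
\]
Applying (\ref{eq:hermite}) to $g=\bv^T\nabla\phi_1$ at variance one gives $\alpha\bI=\alpha^2\bI+\alpha(1-\alpha)\sum_j\bW_j$. Hence $\sum_j\bW_j=\bI$, and the numbers $w_j=\frac1n\tr\bW_j$ form a probability distribution.

\emph{Step 2: Two bounds on $\bA$.} The function $\varphi=\phi_1*f_{1-t}$ is even and periodic, and $E\,\nabla^k\varphi(\bZ_t)=T_k$ for all $k$. Lemma~\ref{lem:CR} with $g=\bv^T\nabla\varphi$, for which $\mathbf b=\alpha\bv$, gives
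\begin{equation}\label{eq:first}
\bA\preceq\beta r\sum_{j\ge0}r^j\bW_j\preceq\beta r\,\bI .
\end{equation}
Next apply Lemma~\ref{lem:CR} to each of the $n^3$ entries of $\nabla^3\varphi$, and add the results. The left sides add up to $6\alpha(1-\alpha)\tr(\bA\bW_0)$, and the right sides to $\sum_{j\ge1}r^j\|T_{2j+4}\|^2/(2j+1)!$. Thus
\[
\frac{\tr(\bA\bW_0)}n\le\sum_{j\ge1}\frac{(2j+3)(j+1)}3\,r^jw_j .
\]
For $j\ge1$, (\ref{eq:first}) gives $\frac1n\tr(\bA\bW_j)\le\beta rw_j$. Since the $\bW_j$ sum to $\bI$,
\begin{equation}\label{eq:second}
\frac{\tr\bA}n\le r\sum_{j\ge1}\left[\frac{(2j+3)(j+1)}3\,r^{j-1}+\beta\right]w_j .
\end{equation}
The bound (\ref{eq:first}) is useful when the weights $w_j$ with $j\ge1$ are large, and (\ref{eq:second}) when they are small.

\emph{Step 3: The case $\sum_jjw_j>\eta$.} As $r\uparrow1$, the quotient $(1-\sum_jw_jr^j)/(1-r)$ increases to $\sum_jjw_j$. So $\sum_jw_jr^j<\ell(r)$ on some interval $[r_1,1)$. By (\ref{eq:first}) and (\ref{eq:compare}), the integrand is positive there, and we are done.

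\emph{Step 4: The case $\sum_jjw_j\le\eta$.} Let $r_0=(1+\eta)/2$. We claim that for $r\le r_0$, the bracket in (\ref{eq:second}) is at most $j(\frac{10}3+\beta)$. For $j=1$ this is an equality. For $i=j-1\ge1$ the claim reads
\[
(2i^2+9i+10)\,r^i\le10(i+1)+3\beta i,
\]
so it suffices to show that $(2i+9)r^i\le10+3\beta$. We have $ir^i\le r+\dots+r^i\le r_0/(1-r_0)=1+y$ and $r^i\le r_0$. Since $\beta\ge2y$ and $\beta\ge4\eta$,
\[
(2i+9)\,r^i\le2+2y+\tfrac92+\tfrac92\eta\le10+3\beta .
\]
This proves the claim. Hence, for $r\le r_0$,
\[
\frac{\tr\bA}n\le r\Big(\frac{10}3+\beta\Big)\eta=\theta_0\beta r,\qquad\text{where}\quad \theta_0=\eta+\frac56(1-\eta)^2<\ell(\eta)<1 .
\]
In particular $\ell(r)-\theta_0>\eta(r-\eta)$. Let $K=(1+\beta r_0)(1+\beta r_0\ell(r_0))$.

On $[\eta,r_0]$, use (\ref{eq:compare}) with $\theta=\theta_0$. The denominator is at most $K$, so the integrand is strictly larger than $\beta\eta(r-\eta)/K$. On $[r_0,1]$, use (\ref{eq:compare}) with $\theta=1$, as (\ref{eq:first}) allows. The denominator is at least $K$, so the integrand is at least $-\beta\eta(1-r)/K$. The two intervals have the same length, so the integral over $[\eta,1]$ is positive.
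\end{proof}

\subsection{Stable Lattices}

As in \cite{shapira16,regev24}, we maximize over the compact set of stable lattices and treat its boundary by induction. Here we maximize over the noise variance at the same time, so that isotropy is needed at one variance only.

\begin{theorem}[Capacity of a Stable Lattice]\label{thm:cap}
For every stable lattice $\Lambda\subset\mathbb{R}^n$ and every $t>0$,
\[
C_\Lambda(t)\le n\,\psi(2\pi et).
\]
\end{theorem}

\begin{proof}
Assume the theorem in all dimensions below $n$, and suppose that $\Delta(\Lambda,t)=C_\Lambda(t)-n\psi(2\pi et)$ is positive somewhere. A stable lattice and its dual have minimum distance at least one. By a packing argument, their theta series tend to one as $\tau\to\infty$, uniformly over the stable lattices of dimension $n$. By (\ref{eq:CH}) and (\ref{eq:easy}), $\Delta$ tends to zero uniformly as $t\to0$ and as $t\to\infty$. So $\Delta$ attains a positive maximum at some $(\Lambda,t_0)$.

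If $\Lambda'$ and $\Lambda/\Lambda'$ were both stable for some $\Lambda'$ of intermediate rank, then Lemma~\ref{lem:sub} and induction would give $\Delta(\Lambda,t_0)\le0$. By Proposition~\ref{prop:stable}, all lattices of volume one near $\Lambda$ are therefore stable. By (\ref{eq:debruijn}), $\tr(\mathbf B\bF(t_0))=0$ for every symmetric $\mathbf B$ of trace zero, so $\bF(t_0)$ is a multiple of $\bI$. This is also true, trivially, for $n=1$.

By (\ref{eq:debruijn}) and (\ref{eq:psifacts}),
\begin{equation}\label{eq:m0}
\frac{\partial\Delta}{\partial t}=-\frac n{2t}\big(m(t)-m_0(t)\big),\qquad m_0(t)=(1+4\pi^2e\,t^2)^{-2}.
\end{equation}
This derivative vanishes at $t_0$, so Lemma~\ref{lem:key} applies with $y=4\pi^2e\,t_0^2$. It gives $t_1$ such that
\[
\Delta(\Lambda,t_1)-\Delta(\Lambda,t_0)=\frac n2\int_{t_1}^{t_0}\big(m(t)-m_0(t)\big)\frac{dt}t>0,
\]
contradicting maximality.
\end{proof}

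To pass from capacity to quantization error, we bound the distance travelled along the heat flow by the Fisher information, following Otto and Villani \cite{otto00}.

\begin{theorem}[Second Moment of a Stable Lattice]\label{thm:G}
Every stable lattice $\Lambda\subset\mathbb{R}^n$ satisfies
\[
G(\Lambda)\le\frac\pi{16\sqrt e}<0.1191,\qquad \rc(\Lambda)\le\sqrt{\frac{3\pi n}{16\sqrt e}}<0.598\sqrt n .
\]
\end{theorem}

\begin{proof}
Let $S(t)=\int_{\mathcal V}\|\bz\|^2p_t(\bz)\,d\bz$. It tends to $0$ as $t\to0$ and to $n\sigma^2(\Lambda)$ as $t\to\infty$. The squared distance to $\Lambda$ is a Lipschitz periodic function, with gradient $2\bz$ inside $\mathcal V$. The heat equation, integration by parts on $\mathbb{R}^n/\Lambda$, and the Cauchy-Schwarz inequality give
\[
S'(t)=\int_{\mathcal V}\bz^T\nabla\phi_t(\bz)\,p_t(\bz)\,d\bz\le\sqrt{S(t)}\,\sqrt{n\,m(t)/t}.
\]
Hence $\sigma(\Lambda)\le\frac12\int_0^\infty\sqrt{m(t)/t}\,dt$.

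Let $\chi(t)=\sqrt{t/m_0(t)}$, which increases from $\chi(0)=0$. By (\ref{eq:m0}) and Theorem~\ref{thm:cap}, $\int_s^\infty m\,dt/t\le\int_s^\infty m_0\,dt/t$ for all $s>0$. Integrating against $\chi'(s)\,ds$ gives
\[
\int_0^\infty m\chi\,\frac{dt}t\le\int_0^\infty m_0\chi\,\frac{dt}t=\int_0^\infty\sqrt{m_0/t}\,dt .
\]
Since $2\sqrt{m/t}\le m\chi/t+\sqrt{m_0/t}$, we conclude that
\[
\sigma(\Lambda)\le\frac12\int_0^\infty\frac{dt}{\sqrt t\,(1+4\pi^2e\,t^2)}=\frac\pi{2\sqrt2}\,(4\pi^2e)^{-1/4}.
\]
Squaring gives the first claim, and (\ref{eq:mag}) gives the second.
\end{proof}

\begin{rem}
The route through the slicing problem bounds $G(\Lambda)$ by the square of an isotropic constant. An estimate of that constant valid for all convex bodies cannot give less than $e^{-2}\approx0.135$ in high dimensions, because of the simplex. Theorem~\ref{thm:G} goes below this value.
\end{rem}

\subsection{From Capacity to the Theta Series}

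The capacity is the relative entropy of $p_t$ with respect to the uniform density, while $\Theta_{\Lambda^*}(2\pi t)-1$ is the flatness factor of \cite{ling14}. For random lattices, the variances at which these become small differ by a factor $e$ \cite{luzzi22}. We need a comparison with this factor for all lattices.

\begin{prop}\label{prop:e}
Every lattice satisfies $\ln\Theta_{\Lambda^*}(2\pi et)\le C_\Lambda(t)$ for all $t>0$.
\end{prop}

The proof uses a conditional form of the logarithmic Sobolev inequality of Fathi, Indrei and Ledoux \cite[Theorem~1]{fathi14}, with their constant
\[
c(q)=\frac{q\ln q-q+1}{(q-1)^2}=\int_0^1\frac{u\,du}{u+q(1-u)}.
\]

\begin{lemma}\label{lem:LSI}
Let $\rho$ be smooth, positive and periodic, and let $\bX$ have density $\rho f_1$. Put $\mathbf s=\nabla\ln\rho(\bX)$. Suppose that $\bL$ is a discrete random variable with $E[\mathbf s|\bL]=\mathbf0$, and that for some $q>1$,
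\[
q\Var(g(\bX)|\bL)\le E\big[\|\nabla g(\bX)\|^2\,\big|\,\bL\big]
\]
for all smooth Lipschitz $g$. Then $E\ln\rho(\bX)\le\frac12c(q)\,E\|\mathbf s\|^2$.
\end{lemma}

\begin{proof}
For $0<u<1$ let $\bX_u=u\bX+\sqrt{u(1-u)}\,\mathbf N$, where $\mathbf N$ is standard Gaussian and independent of $(\bL,\bX)$. The pair $(\bX_u,\bX)$ has density $f_u(\mathbf x)f_{1-u}(\bz-\mathbf x)\rho(\bz)$. So, with $\rho_u=\rho*f_{1-u}$, the vector $\bX_u$ has density $\rho_uf_u$, and $E[\mathbf s|\bX_u]=\nabla\ln\rho_u(\bX_u)$. The quantity $\int f_u\rho_u\ln\rho_u$ runs from $0$ at $u=0$ to $E\ln\rho(\bX)$ at $u=1$. Its derivative is $\frac12\int f_u\|\nabla\rho_u\|^2/\rho_u$. Hence
\begin{equation}\label{eq:follmer}
E\ln\rho(\bX)=\frac12\int_0^1E\big\|E[\mathbf s|\bX_u]\big\|^2du .
\end{equation}

Fix $u$ and a coordinate $s_i$. Put $Y=E[s_i|\bX_u]$ and $g(\bX)=E[Y|\bX]$. Gaussian integration by parts gives $\nabla g(\bX)=\sqrt{u/(1-u)}\,E[Y\mathbf N|\bX]$. By the hypothesis and Bessel's inequality,
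\[
a:=E\Var(g(\bX)|\bL)\le\frac u{q(1-u)}\,E\Var(Y|\bX).
\]
Also $a+E\Var(Y|\bX)\le EY^2$, so $a\le\frac u{u+q(1-u)}EY^2$. Since $E[s_i|\bL]=0$, we have $EY^2=E[s_i\,g(\bX)]\le\sqrt{a\,Es_i^2}$. Therefore $EY^2\le\frac u{u+q(1-u)}Es_i^2$. Sum over $i$ and substitute in (\ref{eq:follmer}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:e}]
Let $h_q(t)=\frac1{1-q}\ln\int_{\mathcal V}p_t^q$ and $t_q=et\,q^{-1/(q-1)}$. As $q\downarrow1$, $h_q(t_q)$ tends to $\ln V-C_\Lambda(t)$. By Parseval's identity, $h_2(t_2)=\ln V-\ln\Theta_{\Lambda^*}(2\pi et)$. It therefore suffices to show that $h_q(t_q)$ is nondecreasing on $(1,2]$.

Fix such a $q$, rescale so that $t_q=1$, and write $p=p_1$. Let $\rho=p^{q-1}/\int_{\mathcal V}p^q$, and let $\bX$ have density $\rho f_1$. Modulo $\Lambda$, its density is proportional to $p^q$. Direct differentiation gives
\[
\frac{\partial h_q}{\partial q}=-\frac{E\ln\rho(\bX)}{(q-1)^2},\qquad
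\frac{\partial h_q}{\partial t}=\frac{q\,E\|\mathbf s\|^2}{2(q-1)^2},\qquad
\frac{d\ln t_q}{dq}=\frac{c(q)}q .
\]
So the derivative of $h_q(t_q)$ is nonnegative exactly when the conclusion of Lemma~\ref{lem:LSI} holds.

To check the hypotheses of that lemma, draw $\bL\in\Lambda$ with $P(\bL=\bl\,|\,\bX=\bz)=f_1(\bz-\bl)/p(\bz)$. Given $\bL=\bl$, the density of $\bX$ is proportional to $e^{-U}$, where
\[
U(\bz)=\tfrac12\|\bz\|^2+\tfrac12\|\bz-\bl\|^2+(2-q)\ln p(\bz).
\]
The reflection $\bz\mapsto\bl-\bz$ preserves $U$ and reverses $\nabla\ln\rho$, so $E[\mathbf s|\bL]=\mathbf0$. The function $p(\bz)e^{\|\bz\|^2/2}$ is a sum of exponentials of affine functions, hence log-convex. Thus $\nabla^2\ln p\succeq-\bI$. As $q\le2$, it follows that $\nabla^2U\succeq q\bI$. The Brascamp-Lieb inequality \cite{brascamp76} now gives the required variance bound.
\end{proof}

\subsection{Arbitrary Lattices}

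\begin{lemma}\label{lem:filt}
For every lattice and every $s>0$,
\begin{equation}\label{eq:chain}
\frac12\sum_jd_j\ln_+\frac{v_j}s\le\ln\Theta_{\Lambda^*}(s)\le C_\Lambda\Big(\frac s{2\pi e}\Big)\le\sum_jd_j\,\psi\Big(\frac s{v_j}\Big),
\end{equation}
and
\begin{equation}\label{eq:filt}
\bar v\le2\pi e\,\sigma^2(\Lambda)\le\frac{\pi^2\sqrt e}8\,\bar v .
\end{equation}
\end{lemma}

\begin{proof}
The last inequality in each line follows from Lemma~\ref{lem:sub} and Theorems~\ref{thm:cap} and~\ref{thm:G}. The middle inequality in (\ref{eq:chain}) is Proposition~\ref{prop:e}. For the first, note that $\Lambda^*$ contains the dual of $\Lambda/\Lambda_{j-1}$. By (\ref{eq:poisson}), the theta series of this dual is at least $\prod_{i\ge j}(v_i/s)^{d_i/2}$. Choose the least $j$ with $v_j>s$; if there is none, the claim is trivial.

It remains to prove the lower bound in (\ref{eq:filt}). Let $\bX$ be uniform on $\mathcal V$, let $\bX^{(j)}$ be its component in the span of $\Lambda_j/\Lambda_{j-1}$, and put $u_j=2\pi e\,E\|\bX^{(j)}\|^2/d_j$. The vector $(\bX^{(j)},\dots,\bX^{(k)})$ is uniform modulo $\Lambda/\Lambda_{j-1}$. So its density is at most $1/V(\Lambda/\Lambda_{j-1})$, and its entropy is at least $\frac12\sum_{i\ge j}d_i\ln v_i$. By the maximum entropy property of Gaussians, this entropy is at most $\frac12\sum_{i\ge j}d_i\ln u_i$. With $v_0=0$, we obtain
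\[
\sum_id_i(u_i-v_i)\ge\sum_id_iv_i\ln\frac{u_i}{v_i}=\sum_j(v_j-v_{j-1})\sum_{i\ge j}d_i\ln\frac{u_i}{v_i}\ge0 .\qedhere
\]
\end{proof}

\begin{theorem}[Second Moment from the Theta Series]\label{thm:main}
Every lattice in every dimension satisfies
\[
0.772<\frac4{\pi\sqrt e}\le\frac{\sigma^2(\Lambda)}{\hat\sigma^2(\Lambda)}\le\frac{\pi^2\sqrt e}8<2.035,
\qquad 0.772<\frac{\rc^2(\Lambda)}{n\,\hat\sigma^2(\Lambda)}<6.11 .
\]
If two lattices have the same theta series, then their second moments differ by a factor below $2.64$, and their covering radii by a factor below $2.82$.
\end{theorem}

\begin{proof}
Integrate (\ref{eq:chain}) over $s$. By (\ref{eq:hat2}) and (\ref{eq:psifacts}),
\begin{equation}\label{eq:hatv}
\bar v\le2\pi e\,\hat\sigma^2(\Lambda)\le\frac{\pi\sqrt e}4\,\bar v .
\end{equation}
Combine this with (\ref{eq:filt}) and (\ref{eq:mag}). The last two factors are $\pi^3e/32$ and $\sqrt{3\pi^3e/32}$.
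\end{proof}

\begin{exap}
We have $\ln\Theta_{\mathbb Z}(s)=2\sum_{k\ \mathrm{odd}}[k(e^{\pi ks}+1)]^{-1}$, whose integral is $\frac\pi4\ln2$. So $\hat\sigma^2(\mathbb Z^n)=\ln2/(4e)$, and $\sigma^2/\hat\sigma^2=e/(3\ln2)\approx1.307$ for $\mathbb Z^n$. On the other hand, (\ref{eq:hatv}) gives $2\pi e\,\hat\sigma^2\ge V^{2/n}$. Hence $\sigma^2/\hat\sigma^2\le2\pi e\,G(\Lambda)$, which tends to one for good quantizers \cite{zamir96}. The interval $[0.772,2.035]$ therefore cannot be narrowed beyond $[1,1.307]$.
\end{exap}

\begin{rem}
The covering radius is the diameter of the flat torus $\mathbb R^n/\Lambda$, and the theta series is equivalent to its Laplace spectrum. So the spectrum of a flat torus determines its diameter within a factor $2.82$, whatever the dimension.
\end{rem}

\section{Code Design and Other Applications}

\subsection{Choosing the Fine Lattice}

Consider a nested pair $\Lambda_C\subset\Lambda_F$, with side information that differs from the source by Gaussian noise of variance $\sigma_Z^2$. Under the high-resolution assumption, the distortion is $D_S+D_C$, where $D_S=\sigma^2(\Lambda_F)$ and $D_C=\frac1nE\|Q_{\Lambda_C}(\bZ_{\sigma_Z^2})\|^2$ \cite{liu06}. Bound $D_S$ by Theorem~\ref{thm:main} and $D_C$ by \cite[Theorem~2]{ling12}. This gives
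\[
D_S+D_C\le2.035\,\hat\sigma^2(\Lambda_F)-\frac1{2\pi n}\,\Theta_{\Lambda_C}'\Big(\frac1{8\pi\sigma_Z^2}\Big),
\]
which involves only the two theta series. Theorems~\ref{thm:G} and~\ref{thm:main} also give a counterpart to the criterion for the coarse lattice in \cite{ling12}.

\begin{prop}[Design Criterion for the Fine Lattice]
In any finite family of fine lattices, one that minimizes $\hat\sigma^2$ has $D_S$ within a factor $2.64$ of the least in the family. If the fine lattice is a scaled stable lattice, for example a scaled even unimodular lattice, then $D_S$ is within $3.09$ dB of the lower limit $V(\Lambda_F)^{2/n}/(2\pi e)$.
\end{prop}

\subsection{Products of Linear Forms}

Minkowski's conjecture is the following statement with $0.5$ in place of $0.598$.

\begin{theorem}[Bound in Minkowski's Problem]
For every lattice $\Lambda\subset\mathbb R^n$ and every $\bz\in\mathbb R^n$, some $\bl\in\Lambda$ satisfies
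\[
\prod_{i=1}^n|z_i-l_i|\le0.598^n\,V(\Lambda).
\]
\end{theorem}

\begin{proof}
We use the reduction of Shapira and Weiss \cite{shapira16}, and may assume $V(\Lambda)=1$. They proved that the closure of the orbit of $\Lambda$ under positive diagonal matrices of determinant one contains a stable lattice. The covering radius is continuous in the lattice. By Theorem~\ref{thm:G}, some such matrix $\mathbf D$ therefore has $\rc(\mathbf D\Lambda)<0.598\sqrt n$. Choose $\bl\in\Lambda$ with $\|\mathbf D(\bz-\bl)\|\le0.598\sqrt n$. The matrix $\mathbf D$ preserves the product of the coordinates, so the inequality between the arithmetic and geometric means finishes the proof.
\end{proof}

\subsection{Certifying the Quality of a Lattice}

Suppose that a lattice is given by a rational basis. The smoothing parameter $\eta_\varepsilon(\Lambda)$ is defined by $\Theta_{\Lambda^*}(\eta_\varepsilon^2)=1+\varepsilon$. In the promise problem $\gamma$-GapSPP$_\varepsilon$, the YES instances have $\eta_\varepsilon\le1$ and the NO instances have $\eta_\varepsilon>\gamma$. The problem $\gamma$-GapCRP is defined in the same way from $\rc$.

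Chung, Dadush, Liu and Peikert \cite{chung14} gave an interactive statistical zero-knowledge proof for GapSPP with $\gamma=2+o(1)$. The noninteractive proofs known to us require $\gamma$ of order $\log n\sqrt{\log(1/\varepsilon)}$ for GapSPP \cite{alamati18}, and roughly $\sqrt n$ for GapCRP \cite{peikert08}. The latter proof has an efficient prover, which ours does not.

Let NISZK be the class of problems with noninteractive statistical zero-knowledge proofs. It is closed under Karp reductions, and it contains the following problem \cite{goldreich99}: given a sampling circuit and an integer $k$, distinguish entropy at least $k+1$ bits (YES) from entropy at most $k-1$ bits (NO). By taking independent copies, an inverse-polynomial entropy gap suffices.

\begin{lemma}\label{lem:sample}
Given a rational basis $\mathbf M$ of $\Lambda$, a rational $t>0$, and an integer $N$ in unary, one can construct in polynomial time an integer $b$ and a circuit whose output entropy is within $1/N$ of $nb\ln2-C_\Lambda(t)$.
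\end{lemma}

\begin{proof}
The vector $\mathbf Y=\mathbf M^{-1}\bZ_t\bmod\mathbb Z^n$ has density $Vp_t(\mathbf M\mathbf y)$ on the unit cube, and differential entropy $-C_\Lambda(t)$. As seen above, $\nabla^2\phi_t\preceq\bI/t$. Each basis vector $\mathbf m_i$ satisfies $\phi_t(\bz\pm\mathbf m_i)=\phi_t(\bz)$, so Taylor's formula gives $|\mathbf m_i^T\nabla\phi_t|\le\|\mathbf m_i\|^2/(2t)$. Hence the log-density of $\mathbf Y$ varies by at most $2^{-b}\sum_i\|\mathbf m_i\|^2/(2t)$ on a dyadic cube of side $2^{-b}$. For a suitable polynomial $b$, the first $b$ binary digits of the coordinates of $\mathbf Y$ thus have entropy within $1/(2N)$ of $nb\ln2-C_\Lambda(t)$.

The coordinates of $\mathbf M^{-1}\bZ_t$ are Gaussian, with variances between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Simulating $\bZ_t$ to polynomially many digits therefore samples these bits within any prescribed statistical distance $2^{-\mathrm{poly}}$. As there are only $nb$ bits, the resulting change in entropy can be made smaller than $1/(2N)$.
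\end{proof}

\begin{theorem}[Zero-Knowledge Certificates]
The problem $3$-GapCRP is in NISZK. So is $\gamma$-GapSPP$_\varepsilon$, for every constant $\gamma>\sqrt{e/2}\approx1.166$ and every efficiently computable $\varepsilon(n)$ with $n^{-O(1)}\le\varepsilon\le1/2$.
\end{theorem}

\begin{proof}
For GapCRP, put $P=n\bar v/(2\pi e)$, $\delta=1/(100n^2)$, and $\Sigma=2\delta\sum_{i=1}^{2/\delta}C_\Lambda(i\delta)$. Since $C_\Lambda$ is decreasing,
\[
2\int_\delta^2C_\Lambda(t)\,dt\le\Sigma\le2\int_0^\infty C_\Lambda(t)\,dt .
\]
In a YES instance, (\ref{eq:mag}) and (\ref{eq:filt}) give $P\le1$. Then (\ref{eq:chain}) and (\ref{eq:psifacts}) give $\Sigma\le\pi\sqrt e/4<1.3$. In a NO instance, $P>9/(3\cdot2.035)>1.47$. With $a_j=\min\{v_j/(2\pi e),2\}$, the lower bound in (\ref{eq:chain}) gives
\[
\Sigma\ge\sum_jd_j\int_\delta^2\ln_+\frac{a_j}t\,dt\ge\min\{P,2\}-n\delta\Big(1+\ln\frac2\delta\Big)>1.4 .
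\]
Run the circuits of Lemma~\ref{lem:sample} for $t=\delta,2\delta,\dots,2$ independently, with $N=1000$. Their joint entropy is a known number minus $(\Sigma\pm0.004)/(2\delta)$. It is larger in YES instances than in NO instances, with the required gap.

For GapSPP, fix a rational $t$ with $4\pi t\ge1$ and $\kappa=2\pi et/\gamma^2<1$. In a YES instance, (\ref{eq:easy}) gives $C_\Lambda(t)\le\ln(1+\varepsilon)$. In a NO instance, subadditivity of $x\mapsto x^\kappa$ gives
\[
\Theta_{\Lambda^*}(\kappa\gamma^2)-1\ge\big(\Theta_{\Lambda^*}(\gamma^2)-1\big)^\kappa>\varepsilon^\kappa\ge2^{1-\kappa}\varepsilon .
\]
By Proposition~\ref{prop:e}, $C_\Lambda(t)\ge\ln(1+2^{1-\kappa}\varepsilon)$. The gap is at least inverse-polynomial, and Lemma~\ref{lem:sample} completes the reduction.
\end{proof}

\section{Conclusions}

We have shown that an integral of the logarithmic derivative of the theta series gives the second moment of every lattice within a small factor, independent of the dimension. Both components of the high-resolution distortion of a nested lattice code can thus be bounded from theta series alone. The estimate behind this result puts every stable lattice within $3.09$ dB of an ideal quantizer, and it improves Chebotarev's bound by an exponential factor.

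Several problems remain open. The main one is to lower $0.1191$ to $1/12$ in Theorem~\ref{thm:G}, which would prove Minkowski's conjecture. Lemma~\ref{lem:key} uses only first and third derivatives as test functions, so higher derivatives may bring some further gain. It would also be useful to know whether $\hat\sigma^2(\Lambda)\le\sigma^2(\Lambda)$ always holds, as this would sharpen the classical bound $G(\Lambda)\ge1/(2\pi e)$ for each individual lattice. Finally, we do not know whether the factor $\sqrt{e/2}$ for certifying the smoothing parameter can be brought down to one.

\end{document}
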